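# A Square-Root Law for Memory in Threshold Networks with Weak Synaptic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite noisy neural network eventually forgets its initial state. We ask how much it can keep in the meantime. For recurrent networks of binary threshold neurons whose synapses carry independent Gaussian noise of variance $\sigma^2$, we find the answer to leading exponential order as $\sigma\to0$. Let $p=e^{-1/(2\sigma^2)}$. After $T$ steps, every such network retains at most $1-\min(Tp,\sqrt p)\,p^{o(1)}$ bits per neuron about its initial state. This holds for any size, connectivity and weights, even if the weights change at every step. The bound is attained: in particular, a fixed network of fan-in four stores $1-p^{1/2-o(1)}$ bits per neuron for a time exponential in its size. The Shannon capacity of a synapse is $1-p^{1+o(1)}$. These networks therefore need the square root of the redundancy that coding theory requires, which amounts to losing a factor of two in signal-to-noise ratio.

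## 1 Introduction

Maass and Sontag [11] proved that recurrent networks with Gaussian noise recognize only definite languages. Siegelmann, Roitershtein and Ben-Hur [13] traced this to weak ergodicity, and placed it in a general theory which includes aggregates of noisy units updating in parallel. These results say that a given network forgets everything in the end. A large network may take exponentially long to do so, and what matters for its use as a memory is how much it holds until then.

For circuits of unreliable logic gates this question goes back to Taylor [15] and Kuznetsov [9], who stored information at a positive rate. Later work gave memories based on expander codes [3], reliable cellular automata [6], and upper bounds on the rate from entropy dissipation [16] and, for quantum circuits, from channel capacity [5]. Chaudhuri and Fiete [2] asked whether a neural network, which must do its own decoding, can match the bounds of coding theory. They constructed Hopfield networks with positive rate and robust error correction. To our knowledge the best possible rate of a noisy recurrent threshold network has not been determined, even asymptotically.

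In this paper we determine it for binary neurons with weak, independent Gaussian noise on the synapses. The Shannon limit is out of reach: the optimal redundancy has exactly half of Shannon's exponent. We also find the exponent of the loss at every time horizon. During the first $p^{-1/2}$ steps no network has a better exponent than a collection of isolated neurons, each copying itself. From then on, further loss can be postponed for an exponentially long time.

The main result is the impossibility statement. It assumes no symmetry, sparsity or attractor structure. It rests on a rigidity property of threshold maps: if such a map preserves almost all the entropy of its input, then it can hardly ever consult a bit that it copies. The matching construction combines a delay line with a standard expander decoder.

## 2 Threshold Networks with Synaptic Noise

Let $\Sigma$ be an arbitrary alphabet and let $\Omega=\{-1,1\}^n$.

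**Definition 2.1** A *network* assigns to each letter of $\Sigma$ and each neuron $i$ a nonzero vector $w_i\in\mathbb R^n$ and a threshold $b_i\in\mathbb R$. On reading the letter in state $x$, all neurons update simultaneously:

$$x_i'=\operatorname{sign}\Big(\sum_j w_{ij}(x_j+\sigma Z_{ij})-b_i\Big).$$

The $Z_{ij}$ are independent standard Gaussians, drawn afresh at every step. We put $\operatorname{sign}0=1$.

After rescaling we may assume $\|w_i\|_2=1$. Then

$$x_i'=\operatorname{sign}(h_i(x)+\sigma Z_i),\qquad h_i(x)=\langle w_i,x\rangle-b_i, \tag{1}$$

with independent standard Gaussians $Z_i$. This is Little's model [10] with normalized weights and a Gaussian response curve. It is an instance of the synchronous parallel model of [13]. All its transition probabilities $P(x,y)$ are positive, so for finite $\Sigma$ it is weakly ergodic.

Throughout, $\beta=1/(2\sigma^2)$, logarithms are to base 2, and $X_t$ is the state after $t$ letters.

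**Definition 2.2** The *minimal loss* is

$$L(\sigma,T)=\inf\Big(1-\tfrac1n I(X_0;X_T)\Big).$$

The infimum is over all $n$, all networks, all input words of length $T$ and all distributions of $X_0$.

Since the letters of the word may all be different, time-dependent weights are included. By data processing, $L$ is nondecreasing in $T$.

**Definition 2.3** A network *stores $k$ bits for $T$ steps with error $\delta$* if, for some word of length $T$, there are $2^k$ initial states which a decoder can identify from $X_T$ with error probability at most $\delta$. The *storage capacity* $R(\sigma)$ is the supremum of the rates $k/n$ achievable in the limit $n,T\to\infty$, $\delta\to0$.

Each synapse is a binary-input Gaussian channel. Let $Q$ be the standard Gaussian tail and $H_2$ the binary entropy function. The Shannon capacity of this channel lies between $1-H_2(Q(1/\sigma))$ and $1-2Q(1/\sigma)$, so

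$$C_{\rm Sh}(\sigma)=1-e^{-(1+o(1))\beta}.$$

Units that could apply arbitrary functions to their noisy inputs would store information at every rate below $C_{\rm Sh}$. Each would decode a good channel code and output its own bit of the codeword.

## 3 The Square-Root Law

**Theorem 1** *For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $T\ge1$,*

$$L(\sigma,T)\ \ge\ e^{-\varepsilon\beta}\min\big(Te^{-\beta},\,e^{-\beta/2}\big).$$

**Theorem 2** *For every $\varepsilon>0$ and all sufficiently small $\sigma$ there is $a>0$ with the following property. For infinitely many $n$, some network with $n$ neurons, one input letter and fan-in at most four stores at least $(1-e^{-(1/2-\varepsilon)\beta})n$ bits for any $T\le e^{an}$ steps, with error at most $e^{-an}$.*

**Corollary 3.1** *As $\sigma\to0$, uniformly in $T$,*

$$L(\sigma,T)=e^{o(\beta)}\min\big(Te^{-\beta},e^{-\beta/2}\big),\qquad 1-R(\sigma)=\big(1-C_{\rm Sh}(\sigma)\big)^{1/2+o(1)}.$$

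*Proof.* A neuron that copies itself loses at most $H_2(Te^{-\beta})$ bits when $T\le e^{\beta/2}$. The remaining bounds follow from Theorems 1 and 2 and Fano's inequality. ∎

The exponent has a simple explanation. If a fraction $\rho$ of the neurons is spare, then each stored bit can be inspected about once in $1/\rho$ steps. Meanwhile errors reach density $p/\rho$, and the redundancy $\rho$ must cover them. Hence $\rho^2\gtrsim p$.

The difficulty is to exclude cleverer designs. A neuron may consult many bits through small weights, or be switched to another task by a rare global signal. Neurons may also store and compute at once. For example, $x_i\mapsto\operatorname{sign}(x_i-x_j-x_k)$ is a nontrivial bijection on three neurons. Sections 4–6 prove that no such design improves the exponent. Section 7 proves Theorem 2.

## 4 Threshold Functions of Almost Uniform States

We may assume $\varepsilon<1/2$. Fix $T$ and put

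$$\rho=e^{-\varepsilon\beta}\min(Te^{-\beta},e^{-\beta/2}),$$

so that $e^{-3\beta/2}\le\rho\le e^{-\beta/2}$. Let $\eta<1/100$ be a small parameter, to be chosen in terms of $\varepsilon$. Put $\theta=\eta^2/4$ and $m=\lceil\theta^{-2}\rceil$.

Unless stated otherwise, the positive constants $C,c$ depend only on $\eta$. The constant in $O(\eta)$ is absolute, and $\beta$ is large in terms of $\eta$. A quantity is *negligible* if it is at most $e^{O(\eta)\beta}\rho n$.

The *deficit* of a random vector $Y\in\{-1,1\}^k$ given $G$ is $D(Y|G)=k-H(Y|G)$. Deficits are nonnegative and obey the chain rule. In particular:

- $\sum_iD(Y_i|G)\le D(Y|G)=D(Y)+I(Y;G)$.
- $D(Y_A|Y_{A'},G)\le D(Y|G)$ for disjoint sets of coordinates $A,A'$.

A bit with mean $b$ has deficit at least $b^2/2$. Suppose that two bits $Y,Y'$ are *ordered by $G$*, meaning that for each value of $G$ either $Y\ge Y'$ surely or $Y\le Y'$ surely. Their conditional means then differ by $2\Pr(Y\ne Y'|G)$, and so

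$$\mathbb E\big[\Pr(Y\ne Y'|G)^2\big]\le D(Y|G)+D(Y'|G). \tag{2}$$

We also use the inequality $H_2(s)\le s\log(1/\lambda)+2\lambda$, valid for $\lambda\le1/2$. With $\lambda=\rho$, it shows that at most $n$ indicators $\Lambda_i$ with total mean $N$ satisfy

$$\sum_iH(\Lambda_i)\le3\beta N+2\rho n. \tag{3}$$

In this section $v$ is a random vector of at most $n$ signs. We consider at most $n$ *fields* $h_i(v)=\langle w_i,v\rangle-b_i$ with $\|w_i\|_2\le1$. The set of *big* coordinates $B_i=\{j:|w_{ij}|>\theta\}$ has at most $m$ elements.

A *$\kappa$-set* is a random set $S$, independent of $v$, containing each coordinate independently with probability $\kappa\le1/2$. The small part of a field and its estimate after erasing $S$ are

$$g_i=\sum_{j\notin B_i}w_{ij}v_j,\qquad \hat g_i=\frac1{1-\kappa}\sum_{j\notin B_i\cup S}w_{ij}v_j .$$

Part (a) of the first lemma is a form of Shearer's inequality [4].

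**Lemma 4.1** *Let $S$ be a $\kappa$-set.*

*(a) Every function $\Phi$ of $v$ satisfies $\kappa H(\Phi)\le H(\Phi|S,v_{S^c})+D(v)$.*

*(b) $\Pr(|g_i-\hat g_i|>\eta\mid v)\le C\kappa^{2/\eta}$.*

*(c) Call $j\in S$ predictable if $|\mathbb E(v_j|S,v_{S^c})|>1/2$. The expected number of predictable coordinates is at most $8D(v)$. This holds for any random set $S$ independent of $v$.*

*Proof.* (a) Let $v$ have length $k$. The chain rule gives $H(v_S|S,v_{S^c},\Phi)\le\kappa H(v|\Phi)\le\kappa(k-H(\Phi))$. Also $H(v_S|S,v_{S^c})\ge\kappa k-D(v)$. Subtract the first inequality from the second.

(b) Given $v$, the variable $(1-\kappa)(g_i-\hat g_i)$ is a sum of independent centered terms bounded by $\theta$, with total variance at most $\kappa$. By Bennett's inequality [1], its modulus exceeds $t$ with probability at most $2(e\kappa/(t\theta))^{t/\theta}$. Take $t=\eta/2$.

(c) Each predictable coordinate contributes at least $1/8$ to the conditional deficit of $v_S$. ∎

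Given a set $U$ of coordinates, call $B_i\setminus U$ the *free* coordinates of field $i$. Write

$$h_i=\langle w_i,z_i\rangle+r_i,\qquad z_i=v_{B_i\setminus U}.$$

The *table* of $i$ is the function $z\mapsto\operatorname{sign}(\langle w_i,z\rangle+r_i)$. It is random through $r_i$ and takes at most $2^m+1$ values. Let

$$M=\sum_i\Pr(|h_i(v)|\le2\eta)$$

be the expected number of fields near zero.

The next lemma says that, for a small $U$, the free coordinates are nearly uniform and the tables carry little entropy. The greedy choice of $U$ is in the spirit of the density-restoring argument of [7].

**Lemma 4.2** *For every $\gamma>0$ there is $C=C(\eta,\gamma)$ with the following property. Every set $U_0$ is contained in a set $U$ with $|U|\le|U_0|+CD(v)$ such that:*

*(a) For each $i$ there is a random variable $\hat r_i$ with $\Pr(|r_i-\hat r_i|>\eta)\le\gamma$. The law of $(z_i,\hat r_i)$ is within total variation $\gamma$ of the product of the uniform law and the law of $\hat r_i$.*

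*(b) For every set $K$ of fields, the list $\Phi_K$ of their tables satisfies*

$$H(\Phi_K)\le\gamma|K|+C\,(D(v)+M+|U_0|).$$

*Proof.* Let $S$ be a $\kappa$-set, where $\kappa$ is small in terms of $\eta$ and $\gamma$. Start from $U=U_0$. As long as some $i$ satisfies

$$D(v_{B_i\setminus U}\mid v_U,S,v_{S^c\setminus B_i})>\kappa^4,$$

add $B_i$ to $U$. The potential $D(v_{S\setminus U}\mid S,v_{U\cup S^c})$ lies in $[0,D(v)]$. By the chain rule each addition lowers it by at least $\kappa^{m+4}$, because $B_i\setminus U\subset S$ with probability at least $\kappa^m$. This bounds $|U|$.

Let $\hat r_i$ be $r_i$ with $g_i$ replaced by $\hat g_i$. It is a function of $(v_U,S,v_{S^c\setminus B_i})$. Lemma 4.1(b) and Pinsker's inequality give (a), with $\kappa^2\le\gamma$ in place of $\gamma$.

The table computed from $\hat r_i$ is correct unless $|r_i-\hat r_i|>\eta$, or $|\langle w_i,z\rangle+\hat r_i|\le\eta$ for some pattern $z$. By (a), it is therefore wrong with probability at most

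$$2^m\big(\Pr(|h_i|\le2\eta)+3\kappa^2\big).$$

Fano's inequality and the bound on $H_2$ with $\lambda=\kappa^2$ give

$$H(\Phi_K|S,v_{S^c})\le|U|+C(\eta)\log(1/\kappa)\,(M+\kappa^2|K|).$$

Now apply Lemma 4.1(a). Since $\kappa\log(1/\kappa)\to0$, this proves (b) for small $\kappa$. ∎

The error $\gamma|K|$ is too large for studying rare events. The next lemma first locates such events, using much less than one bit for each. The device of revealing a random sample comes from the pinning argument of [12].

**Lemma 4.3** *For each $i$, let $h_i,h_i'$ be fields with the same weights. Let $\Lambda_i$ be an indicator determined by $v_{B_i}$ and the signs of $h_i(v)$ and $h_i'(v)$. Put $N=\sum_i\mathbb E\Lambda_i$, and let $M$ count the fields of both families. If*

$$N\ge e^{3\eta\beta}(D(v)+M+\rho n),$$

*then there is a random variable $G$, determined by $v$ and independent randomness, such that*

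$$I(G;v)\le Ce^{-\eta\beta}N,\qquad \sum_i\mathbb E\big[\mathbb E(\Lambda_i|G)^2\big]\ge cN .$$

*Proof.* Put $\kappa=e^{-\eta\beta}$ and let $S$ be a $\kappa$-set. Let $\hat\Lambda_i$ be $\Lambda_i$ computed with $\hat g_i$ in place of $g_i$. Since $C\kappa^{2/\eta}\le\rho$, the expected number of $i$ with $\hat\Lambda_i\ne\Lambda_i$ is at most $M+\rho n$.

Fix a set $A$ of indices and let $N_A=\sum_{i\in A}\mathbb E\Lambda_i$. We bound the entropy of $\Lambda_A$ given $(S,v_{S^c})$. First reveal the indices with $\hat\Lambda_i\ne\Lambda_i$ and the values of the predictable coordinates. By (3) and Lemma 4.1(c), this costs at most $C\beta(D(v)+M+\rho n)$. Two kinds of indices $i\in A$ remain undetermined.

- Suppose $B_i\cap S$ is a single unpredictable coordinate. If $\hat\Lambda_i$ depends on it, then $\hat\Lambda_i=1$ has conditional probability at least $1/4$. So the conditional entropy of $\hat\Lambda_i$ is at most four times that probability. As $\Lambda_i$ is independent of $S$, these indices cost at most $4(m\kappa N_A+M+\rho n)$ in expectation.
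- Suppose $|B_i\cap S|\ge2$. The expected number of such indices with $\hat\Lambda_i=1$ is at most $m^2\kappa^2N_A+M+\rho n$, and (3) bounds their cost.

Since $\beta\kappa\le1$, Lemma 4.1(a) gives

$$H(\Lambda_A)\le CN_A+C\beta\kappa^{-1}(D(v)+M+\rho n)\le CN_A+\kappa N .$$

Now let $A$ contain each index independently with probability $\kappa$, and put $G=(A,\Lambda_A)$. Then $I(G;v)=H(\Lambda_A|A)\le C\kappa N$. The chain rule also gives

$$H(\Lambda_A|A)\ge\kappa\sum_iH(\Lambda_i|A,\Lambda_{A\setminus\{i\}})\ge\kappa\sum_iH(\Lambda_i|G).$$

Thus $a_i=\mathbb E(\Lambda_i|G)$ satisfies $\sum_i\mathbb E[a_i\log(1/a_i)]\le CN$, while $\sum_i\mathbb Ea_i=N$. Jensen's inequality, with weights $a_i/N$, gives $\sum_i\mathbb Ea_i^2\ge2^{-C}N$. ∎

We can now prove the rigidity property. Two threshold maps which differ only in their thresholds, and which both preserve entropy, almost coincide. It is essential that the bound is linear in the deficits.

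**Lemma 4.4** *Let $F_i=\operatorname{sign}h_i(v)$ and $F_i'=\operatorname{sign}h_i'(v)$, where $h_i,h_i'$ have the same weights. With $M$ counting both families,*

$$\sum_i\Pr(F_i\ne F_i')\le e^{3\eta\beta}\big(D(v)+D(F)+D(F')+M+\rho n\big).$$

*Proof.* Suppose not. Apply Lemma 4.3 to the indicators of $F_i\ne F_i'$. The bits $F_i,F_i'$ are ordered by their thresholds, so (2) gives

$$cN\le D(F|G)+D(F'|G)\le D(F)+D(F')+Ce^{-\eta\beta}N.$$

This is a contradiction for large $\beta$. ∎

## 5 The Structure of an Almost Lossless Step

Consider one step $X\to X'$ of a network, and assume

$$D(X)\le\rho n,\qquad D(X')\le\rho n,\qquad H(X'|X)\le\rho n. \tag{4}$$

Let $F_i(x)=\operatorname{sign}h_i(x)$ be the noiseless update. Neuron $i$ deviates from it with probability $q(h_i(x))$, where $q(h)=Q(|h|/\sigma)$. Standard Gaussian tail estimates give

$$q(h)\ge e^{-\beta h^2-\eta\beta}\quad\text{for }|h|\le2, \tag{5}$$

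$$q(h')\le e^{O(\eta)\beta}(q(h)+\rho)\quad\text{for }|h-h'|\le2\eta. \tag{6}$$

The Fisher information of the bit $\operatorname{sign}(h'+\sigma Z)$ with respect to $h'$ is $O(\beta(1+|h'|/\sigma)e^{-\beta h'^2})$. It too is bounded by the right side of (6).

The neurons are independent given $X$, so (4) implies $\sum_i\mathbb Eq(h_i(X))\le\rho n$. By (5), $M=\sum_i\Pr(|h_i(X)|\le2\eta)$ is negligible. By (3), so is $D(F(X))\le D(X')+H(X'|F(X))$.

We first show that almost every neuron either copies one bit or is comparatively unreliable.

**Proposition 5.1** *Assume (4). Apart from a negligible number of exceptional neurons, every neuron is a relay or is unreliable, in the following sense. Here $c_0=2^{-m}/4$.*

*(a) Each relay $i$ has a source $\pi(i)\in B_i$ and a sign $s_i$. The map $\pi$ is injective, and the sum over relays of $\Pr(F_i(X)\ne s_iX_{\pi(i)})$ is negligible.*

*(b) Each relay satisfies $\Pr(|h_i(X)|\le1+2\eta)\ge c_0$.*

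*(c) Each unreliable neuron satisfies $\Pr(|h_i(X)|\le1/\sqrt2+2\eta)\ge c_0$.*

*Proof.* Apply Lemma 4.2 to $X$ with $U_0=\emptyset$ and $\gamma=2^{-m}/20$. The resulting set $U$ has negligible size. Call $i$ a *candidate* if it has a free coordinate $j$ with

$$|w_{ij}|-\sum_{l\in B_i\setminus(U\cup\{j\})}|w_{il}|>1/\sqrt2. \tag{7}$$

Such a $j$ is unique. Put $\pi(i)=j$ and $s_i=\operatorname{sign}w_{ij}$.

*Step 1: two exceptional sets.* Let $K_1$ consist of the neurons whose table is a constant function with probability at least $1/2$. Then

$$|K_1|/2\le D(F_{K_1}|\Phi_{K_1})\le D(F)+H(\Phi_{K_1}).$$

By Lemma 4.2(b), $|K_1|$ is negligible.

Let $K_2$ consist of the candidates whose source is shared by at least four candidates. If $s_iX_{\pi(i)}=\operatorname{sign}\hat r_i$ and $|r_i-\hat r_i|\le\eta$, then by (7) the table and $X_{\pi(i)}$ determine $F_i$. This has probability at least $1/2-2\gamma$. Revealing the sources costs at most $|K_2|/4$ bits, so

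$$(1/2-2\gamma)|K_2|\le D(F)+H(\Phi_{K_2})+|K_2|/4.$$

Thus $|K_2|$ is negligible. Declare $K_1\cup K_2$ exceptional, and call the remaining non-candidates unreliable.

*Step 2: margins.* Suppose the table of $i$ is nonconstant. Flipping some free coordinate $j$ then changes the sign of the field at some pattern. One of the two field values has modulus at most $|w_{ij}|\le1$.

If $i$ is not a candidate, some pattern gives modulus at most $1/\sqrt2$. This is clear if the table depends on a coordinate of weight at most $1/\sqrt2$ in modulus. Otherwise it depends on just one coordinate $j$, and the smallest modulus is at most the left side of (7).

Let $\mu$ be $1$ for candidates and $1/\sqrt2$ for other neurons. For $i\notin K_1$, we have $\min_z|\langle w_i,z\rangle+\hat r_i|\le\mu+\eta$ with probability at least $1/2-\gamma$. A minimizing pattern is a function of $\hat r_i$. So Lemma 4.2(a) gives

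$$\Pr(|h_i|\le\mu+2\eta)\ge2^{-m}(1/2-\gamma)-2\gamma\ge c_0.$$

This proves (b) and (c).

*Step 3: candidates copy.* For each remaining candidate, let $\Lambda_i$ indicate that $F_i(X)\ne s_iX_{\pi(i)}$. Let $N=\sum_i\mathbb E\Lambda_i$. If the hypothesis of Lemma 4.3 fails, then $N$ is negligible. Otherwise take $G$ and $c$ from that lemma, and for each value $g$ of $G$ put

$$K_g=\{i:\mathbb E(\Lambda_i|G=g)\ge c/2\}.$$

Then $\mathbb E|K_G|\ge cN/2$.

Fix $g$, and write $D_g,M_g$ for quantities computed given $G=g$. Apply Lemma 4.2 to this conditional law, with $U_0=U$ and $\gamma=c^2/100$. We obtain a set $U'\supset U$ and new tables. Remove from $K_g$ the at most $3|U'|$ neurons with source in $U'$, leaving a set $K'$.

Inequality (7) remains true with $U'$ in place of $U$. So for $i\in K'$, a failure to copy with $F_i=1$ requires the new offset $r_i$ to be positive. A failure with $F_i=-1$ requires it to be negative. No table therefore contains failures of both kinds, and $F_i$ and $s_iX_{\pi(i)}$ are ordered by $\Phi_{K'}$.

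Each source is used at most three times. Hence (2) and Jensen's inequality give

$$\tfrac14c^2|K'|\le D_g(F)+3D_g(X)+4H(\Phi_{K'}|G=g).$$

By Lemma 4.2(b) and the choice of $\gamma$,

$$|K_g|\le C\,\big(D_g(F)+D_g(X)+M_g+|U|\big).$$

Averaging over $g$ yields

$$cN/2\le C\,(D(F)+D(X)+M+|U|)+Ce^{-\eta\beta}N.$$

So $N$ is negligible in this case too.

*Step 4: injectivity.* Let $V$ be the set of remaining candidates. By (3),

$$|V|-D(F)\le H(F_V)\le|\pi(V)|+3\beta N+2\rho n.$$

Thus $|V|-|\pi(V)|$ is negligible. Keep one candidate for each source as a relay, and declare the others exceptional. ∎

We next show that relayed bits are hardly ever consulted. Write $x^j$ for $x$ with coordinate $j$ flipped. For a relay $i$, put

$$\Delta_i(x)=1-\sum_y\sqrt{P(x,y)\,P(x^{\pi(i)},y^i)}.$$

This squared Hellinger distance is small when flipping the source flips the relay and has almost no other statistical effect.

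**Proposition 5.2** *Assume (4). The sum over relays of $\mathbb E\Delta_i(X)$ is negligible.*

*Proof.* Let $J$ be the set of sources of relays. Let $S\subset J$ contain each source independently with probability $\kappa=e^{-\eta\beta}$. Obtain $\tilde X$ from $X$ by redrawing $X_S$ from its conditional law given $X_{S^c}$. Given $S$, the pair $(X,\tilde X)$ is exchangeable.

Call neuron $k$ *affected* if $F_k(X)\ne F_k(\tilde X)$ and $k$ is not a relay with source in $S$.

*Step 1: the expected number of affected neurons is negligible.* An affected relay fails to copy at $X$ or at $\tilde X$, so Proposition 5.1(a) covers the relays. Let $A$ be the set of all other neurons.

Put $v=X_{J^c}$ and $Y=(S,X_J,\tilde X_J)$. Given $Y$, the vectors $F_A(X)$ and $F_A(\tilde X)$ are threshold maps of $v$ which differ only in their thresholds. We check the deficits that appear in Lemma 4.4. First,

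$$I(\tilde X_S;v\mid S,X_J)\le\mathbb E|S|-H(X_S|S,X_{S^c})\le D(X).$$

Therefore $D(v|Y)\le2D(X)$, and $D(F_A(X)|Y)\le D(F_A(X)|X_J)+D(X)$. Second,

$$H(F(X))\le|J|+H(F_{A^c}(X)|X_J)+H(F_A(X)|X_J).$$

The middle term is negligible by Proposition 5.1(a) and (3), and $|J|=n-|A|$. So $D(F_A(X)|X_J)$ is negligible. Hence so is $D(F_A(X)|Y)$ and, by exchangeability, $D(F_A(\tilde X)|Y)$.

Apply Lemma 4.4 for each value of $Y$ and average. This proves the claim.

*Step 2: splitting $\Delta_i$.* The squared Hellinger distance between product measures is at most the sum of the distances between their factors. Let $j=\pi(i)$, and consider the factor belonging to neuron $k$.

If $j\notin B_k$, flipping $x_j$ moves $h_k$ by $2|w_{kj}|\le2\eta$. The Fisher information bound shows that this factor contributes at most

$$e^{O(\eta)\beta}\,w_{kj}^2\,\big(q(h_k(x))+\rho\big).$$

Since $\sum_jw_{kj}^2=1$, the expected sum of all these contributions is negligible.

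If $j\in B_k$, bound the distance by total variation. The contribution is at most $q(h_k(x))+\psi_{kj}(x)$, where

$$\psi_{kj}(x)=q(h_k(x^j))+\begin{cases}\mathbf 1\{F_k(x^j)\ne F_k(x)\},&k\ne i,\\ \mathbf 1\{F_k(x^j)=F_k(x)\},&k=i.\end{cases}$$

The terms $q(h_k(X))$ have negligible expected sum, as $|B_k|\le m$. It remains to handle the $\psi_{kj}$.

*Step 3: from redrawing to single flips.* Call $j\in J$ *tied* at $x$ if, given $X=x$ and $j\in S$, it is predictable with probability greater than $1/2$. By Lemma 4.1(c), the expected number of tied coordinates is at most $16D(X)/\kappa$, which is negligible. For these coordinates use $\Delta_i\le1$.

For $j\in J\cap B_k$, let $E_{kj}$ be the event that $S\cap B_k=\{j\}$ and $\tilde X_j=-X_j$. An unpredictable coordinate is flipped by the redrawing with probability at least $1/4$. So if $j$ is not tied at $x$, then

$$\Pr(E_{kj}|X=x)\ge\kappa(1/2-m\kappa)/4\ge\kappa/16.$$

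It therefore suffices to show that $\sum_{k,j}\mathbb E[\psi_{kj}(X)\mathbf 1_{E_{kj}}]$ is negligible.

Apply Lemma 4.1(b) to the small weights in $J$, for both $X$ and $\tilde X$. The two estimates coincide. So on $E_{kj}$ we have $|h_k(X^j)-h_k(\tilde X)|\le2\eta$, outside an event of probability at most $\rho$. That event contributes at most $2\rho$.

When the inequality holds, (6) bounds the first term of $\psi_{kj}$ by $e^{O(\eta)\beta}(q(h_k(\tilde X))+\rho)$. The indicator in $\psi_{kj}$ then vanishes unless one of the following occurs:

- $|h_k(\tilde X)|\le2\eta$;
- $k$ is affected;
- $k$ is a relay that fails to copy at $X$ or at $\tilde X$.

All these terms have negligible expected sum over $k$, because $\tilde X$ has the law of $X$. Each $k$ occurs with at most $m$ values of $j$. ∎

## 6 Accumulation of Errors: Proof of Theorem 1

Let $\tau=\min(T,\lfloor e^{\beta/2}\rfloor)$, and suppose that $I(X_0;X_T)\ge(1-\rho)n$. By data processing, each of the first $\tau$ steps satisfies (4), and

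$$H(X_\tau|X_0)\le\rho n. \tag{8}$$

Classify the neurons of each step by Proposition 5.1. We will contradict (8) using the erasure entropy bound (cf. [17])

$$H(X_\tau|X_0)\ge\sum_iH\big(X_{\tau,i}\mid X_0,(X_{\tau,k})_{k\ne i}\big). \tag{9}$$

**Lines.** From each final neuron $i_\tau=i$, trace a *line* backwards. As long as $i_t$ is a relay of step $t$, let $i_{t-1}$ be its source. The line either reaches time $0$, or stops at an unreliable or exceptional neuron. Different lines are disjoint.

Put $\delta=c_0/200$. Call a line *good* if it does not stop at an exceptional neuron and

$$\sum_t\Big(\mathbb E\Delta_{i_t}(X_{t-1})+\Pr(X_{t,i_t}\ne s_{i_t}X_{t-1,i_{t-1}})\Big)\le\delta^2,$$

where the sum is over its relay steps.

By Section 5, the total of these sums over all lines, plus the number of exceptional neurons in all steps, is at most

$$\tau e^{O(\eta)\beta}\rho n\le e^{(O(\eta)-\varepsilon)\beta}n.$$

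Choose $\eta$ to be a sufficiently small absolute multiple of $\varepsilon$. Then at least $n/2$ lines are good.

**Flipping the end of a line.** Fix a good line. For each of its relay steps put

$$\lambda_t=\frac{P(X_{t-1}^{\,i_{t-1}},X_t^{\,i_t})}{P(X_{t-1},X_t)},\qquad \Delta_t=\Delta_{i_t}(X_{t-1}).$$

Given the past, $\lambda_t$ has mean $1$ and $\sqrt{\lambda_t}$ has mean $1-\Delta_t$. So the running products of $\sqrt{\lambda_t}/(1-\Delta_t)$ form a martingale of mean one.

Stop it just before the running sum of the $\Delta_t$ exceeds $\delta$. By Markov's inequality, this stopping occurs with probability at most $\delta$. The stopped martingale has second moment at most $(1-\delta)^{-2}\le1+3\delta$. By Kolmogorov's maximal inequality, it leaves $[3/4,5/4]$ with probability at most $48\delta$.

Hence, with probability at least $1-50\delta=1-c_0/4$, both of the following hold:

(i) Every relay step on the line copies correctly.

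(ii) Every product of consecutive $\lambda_t$ is at least $(3(1-\delta)/5)^2\ge1/4$.

For a trajectory $\omega=(x_0,\dots,x_\tau)$, let $\omega^t$ be obtained by flipping the line at times $t,\dots,\tau$. The Markov property and (ii) give

$$\frac{\Pr(\omega^t)}{\Pr(\omega)}\ge q(h_{i_t}(x_{t-1}))\prod_{s>t}\lambda_s\ge\tfrac14\,q(h_{i_t}(x_{t-1})). \tag{10}$$

Let $\nu$ be the law of $(X_0,X_\tau)$, and let $\nu_E(x,y)=\Pr(E,\ X_0=x,\ X_\tau=y)$. We find an event $E$ with $\Pr(E)\ge c_0/4$ and a number $\alpha\le1$ such that

$$\nu(x,y^i)\ge\alpha\,\nu_E(x,y)\quad\text{for all }x,y. \tag{11}$$

*Case 1: the line stops at an unreliable neuron of step $t$.* Let $E$ be the event that (ii) holds and $|h_{i_t}(X_{t-1})|\le1/\sqrt2+2\eta$. Proposition 5.1(c) gives $\Pr(E)\ge c_0/4$. The map $\omega\mapsto\omega^t$ is injective. So (10) gives (11) with

$$\alpha=\tfrac14\,q(1/\sqrt2+2\eta).$$

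*Case 2: the line reaches time $0$.* Let $E$ be the event that (i) and (ii) hold and that $|h_{i_t}(X_{t-1})|\le1+2\eta$ for at least $c_0\tau/2$ steps $t$. By Proposition 5.1(b), the last condition has probability at least $c_0/2$. Hence $\Pr(E)\ge c_0/4$.

The map $(\omega,t)\mapsto\omega^t$ is injective for $\omega\in E$, because $t$ is the only step at which $\omega^t$ fails to copy along the line. Summing (10) over the steps with small field gives (11) with

$$\alpha=\tfrac18\,c_0\tau\,q(1+2\eta).$$

**Conclusion.** Since $H_2(s)\ge2\min(s,1-s)$, the $i$th term of (9) is at least

$$\sum_{x,y}\min\big(\nu(x,y),\nu(x,y^i)\big)\ge\alpha\Pr(E).$$

Summing over the good lines and using (5),

$$H(X_\tau|X_0)\ge e^{-O(\eta)\beta}\min(\tau e^{-\beta},e^{-\beta/2})\,n\ge e^{(\varepsilon-O(\eta))\beta}\rho n .$$

This contradicts (8) when $\eta/\varepsilon$ is small. No constant in the argument depends on $n$, $T$ or the network. ∎

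## 7 A Network that Attains the Bound

We prove Theorem 2. Codewords circulate in a long delay line and share one error corrector. The code and its decoder are those of Sipser and Spielman [14], whose use in faulty memories was analyzed in [3]. We include the short analysis because we need its dependence on the rate.

We may assume $\varepsilon<1/2$. Put $\tau=\lceil e^{\beta/2}\rceil$ and $\gamma=400e^{-\beta/2}$, and fix an odd integer $d\ge20/\varepsilon$. In this section implied constants may depend on $\varepsilon$.

### 1. The Code

Let each of $N$ bits choose $d$ parity checks independently and uniformly from a pool of $k=\lceil K\gamma^{1-\varepsilon}N\rceil$ checks. For $b\le\gamma N$ we have $b/k\le(b/N)^\varepsilon/K$. The probability that some set of $b$ bits meets fewer than $0.95db$ checks is at most

$$\binom Nb2^{db}\Big(\frac{db}k\Big)^{db/20}\le\Big[e\,2^d(d/K)^{d/20}\Big]^b\le4^{-b},$$

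if $K=K(d)$ is large. So there is a choice in which every set $B$ of at most $\gamma N$ bits meets at least $0.95d|B|$ checks.

Split the checks into pieces of degree at most $\lceil1/\gamma\rceil$. This preserves expansion and adds at most $d\gamma N$ checks. The resulting linear code has dimension at least $(1-O(\gamma^{1-\varepsilon}))N$.

Call an edge from $B$ *unique* if it is the only edge from $B$ to its check. By expansion, at most $0.1d|B|$ edges from $B$ are not unique. In particular, the code has minimum distance greater than $\gamma N$.

### 2. The Corrector

The corrector flips each bit for which a majority of its $d$ edges report a violated check. Put $f=\gamma N/20$, with $N$ large. Suppose that the input has a set $E$ of at most $10f$ errors, and that at most $df$ checks are *corrupt* and report arbitrarily. We claim that at most $5f$ output bits are wrong.

Let $A$ be any set of at most $10f$ wrong output bits. More than half the edges of each bit in $A$ give a misleading report. A misleading edge either is not unique for $E\cup A$, or ends in a corrupt check. Each check has at most one unique edge. Hence

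$$d|A|/2\le0.1d(|E|+|A|)+df,$$

which gives $|A|\le5f$. The claim follows.

Build the corrector as a layered circuit of AND, OR, NOT and copy gates, with a separate parity tree for each check. It has $O(\beta)$ layers and $O(\beta N)$ gates.

Represent each gate by two identical neurons. An AND gate with input pairs $(y_1,y_2)$ and $(y_3,y_4)$ uses the field $(y_1+y_2+y_3+y_4-2)/2$. An OR gate uses $+2$ in place of $-2$. NOT and copy gates read a single neuron. Every weight vector has norm one, and every field has modulus at least one when the neurons in each input pair agree.

Say that neuron $i$ *fails* if $|\sigma Z_i|\ge1$ in (1). Failures are independent and have probability at most $e^{-\beta}$. One failure inside the corrector corrupts at most $d$ checks and directly spoils at most one output bit.

### 3. The Delay Line

Join the output of the corrector to its input through $\tau$ layers of $N$ copy neurons. The resulting cyclic network has fan-in at most four, and

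$$n=(\tau+O(\beta))N\le2e^{\beta/2}N.$$

Load a codeword into each layer of the delay line. The words advance one layer per step and never interact. The number of bits stored per neuron is at least

$$1-O(\beta/\tau)-O(\gamma^{1-\varepsilon})\ge1-e^{-(1/2-\varepsilon)\beta}.$$

During one lap, a word meets each neuron once. The expected number of failures it meets is at most $e^{-\beta}n\le f/10$. By the Chernoff bound, it meets more than $f$ with probability at most

$$(e/10)^f\le\exp(-10e^{-\beta}n).$$

Suppose no lap has more than $f$ failures. A word that enters the corrector with at most $10f$ errors returns to it with at most $6f$. So by induction every word always enters the corrector with at most $10f=\gamma N/2$ errors.

A decoder who sees the state at any time can complete the current lap of each word without noise, and then recover the unique nearest codeword. A union bound over words and laps proves Theorem 2 with $a=e^{-\beta}$, for all large $N$. ∎

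## 8 Concluding Remarks

Our results concern binary neurons and noise that is independent across synapses, and they determine exponents only. In the model of Maass and Sontag [11], all the neurons that read a given neuron see the same noise, and states are analog. Our proof does not cover that model. It also remains open to find the subexponential factors in Corollary 3.1, and the corresponding exponent for the logistic response of a Boltzmann machine.
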